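\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\items}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\succeq^{\mathrm{sd}}}

\title{Short Proofs of Two Theorems on Envy-Freeness\\ under Random Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $m$ indivisible items are divided among $n\ge2$ agents, and that each agent's valuation is a fixed set function whose items have been renamed by an independent, uniformly random permutation. Benad\`e, Halpern, Psomas and Verma proved two main theorems about this model. We give short, self-contained proofs of both.

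For order-consistent valuations, we show that Round-Robin fails to be SD-EFX with probability $O(n^2/m)$. When $n$ divides $m$, it fails to be SD-envy-free with probability $O(n^2/m^{1-1/n})$. The second bound implies the original one and, for fixed $n$, improves it by a factor of $\log m$. Both bounds come from a single inequality that holds at every turn of the algorithm. For two agents with arbitrary valuations and even $m$, one conditioning step shows that an envy-free allocation exists with probability at least $1-1/(m/2+1)$.
\end{abstract}

\section{Introduction}

A division of $m$ indivisible items among $n$ agents is \emph{envy-free} if no agent would rather have someone else's bundle. Such a division may not exist, for instance when two agents care about the same item and nothing else. One therefore asks how likely it is to exist when preferences are random.

Benad\`e, Halpern, Psomas and Verma~\cite{BHPV} posed this question for valuations that need not be additive. In their \emph{random renaming} model, an adversary chooses a valuation for each agent, and the names of the items are then shuffled independently for each agent. They proved two main theorems. One concerns two agents with arbitrary valuations. The other, whose proof is much longer, concerns any number of agents whose valuations are consistent with a ranking of the items.

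The purpose of this paper is to prove both theorems, at full strength, with much less work.

\subsection{Our Contribution}

\paragraph{Arbitrary valuations.}
For two agents and even $m$, an envy-free allocation exists with probability at least $1-1/(m/2+1)$ \cite[Theorem~3]{BHPV}. The original proof passes through the orbit-stabilizer theorem and an inductive bound on the number of automorphisms of a hypergraph. In Section~\ref{sec:arbitrary} we replace both by conditioning on the new names of one well-chosen set of $m/2-1$ items.

\paragraph{Order-consistent valuations.}
By \cite[Theorem~4]{BHPV}, when $n$ divides $m$, Round-Robin is envy-free in the sense of stochastic dominance (SD-EF) with probability
\[
1-O\left(\frac{n^2}{m}+\frac{n\log m}{m^{1-1/n}}\right).
\]
For every $m$, it has the corresponding property up to any item (SD-EFX) with probability $1-O(n^2/m)$. The theorem also includes a birthday bound, which shows that the term $n^2/m$ is unavoidable.

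The original proof of the positive statements has three parts. Rounds before the last are handled with Gautschi's inequality for the gamma function. The last round is handled by tracking about $3n\log m$ of an agent's worst items, using a concentration bound and a second gamma function estimate. The analysis is then repeated with new parameters for SD-EFX, where $n=2$ needs a separate argument.

In Section~\ref{sec:order} one inequality replaces all three parts. We generate an agent's ranking from independent exponential costs. The cost of her $k$-th pick is then a sum of $k$ independent exponential variables, and an opponent can be ahead of her only if this sum exceeds the maximum of $k$ others. Integrating out the last summand gives an explicit product bound (Lemma~\ref{lem:turn}), valid at every turn and for all $n\ge2$ and $m$. Summing it over all turns but the last gives the SD-EFX statement. Adding the last turn gives the SD-EF statement, with failure probability $O(n^2/m^{1-1/n})$. For fixed $n$, this removes the logarithm and is the true order of magnitude (Remark~\ref{rem:tight}).

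We do not revisit the supplementary result of \cite[Theorem~5]{BHPV}, which concerns a different algorithm, Give-Away Round Robin.

\subsection{Related Work}

The study of envy-freeness under random additive valuations goes back to Dickerson et al.~\cite{DGKPS}. Envy-freeness with respect to rankings of the items was studied in the worst case by Bouveret et al.~\cite{BEL}.

Our proofs keep several ideas of~\cite{BHPV}. These are the encoding of a valuation by its preferred bundles of size $m/2$, the union bound over the events that an earlier agent's first $k$ picks all beat a later agent's $k$-th pick, the observation that SD-EFX lets one ignore the last round, and the birthday argument. We prove everything that we use from that paper.

The closest technical precedent for Lemma~\ref{lem:turn} is due to Manurangsi and Suksompong~\cite[Lemma~3.2]{MS}. They describe the joint distribution of the values picked in Round-Robin under i.i.d.\ additive utilities, and use it to compare total values. The independence statement in our proof is their description on an exponential scale, and we derive it by the memorylessness argument behind R\'enyi's representation of order statistics~\cite{Renyi}. What we add is the resulting bound on the failure of stochastic dominance. It is an exponential moment bound in the style of Chernoff, with the parameter set to the number of remaining items.

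Manurangsi~\cite{Man} recently settled the main question left open in~\cite{BHPV}. For $n\ge3$ agents with arbitrary valuations and $m$ divisible by $n$, an envy-free allocation exists with probability $1-O(n^2/m^{1/180})$. That result uses the second moment method and expansion in Kneser and generalized Johnson graphs, and it implies neither theorem treated here. We know of no earlier proofs of these two theorems besides the original ones.

\section{Preliminaries}

There are $n\ge2$ agents, numbered $1,\dots,n$, and a set $\items$ of $m\ge1$ items. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $\items$ into possibly empty bundles. It is \emph{envy-free} (EF) for valuations $u_1,\dots,u_n:2^{\items}\to\mathbb{R}$ if $u_i(A_i)\ge u_i(A_j)$ for all $i,j$. We write $\overline S=\items\setminus S$.

\begin{definition}[Random renaming]
Fix $v_1,\dots,v_n:2^{\items}\to\mathbb{R}$, and draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\items$. After renaming, agent $i$ values a bundle $S$ at $v_i(\pi_i^{-1}(S))$.
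\end{definition}

\begin{definition}[Order-consistency]
Given a strict ranking of the items, write $A\sd B$ if $|A|\ge|B|$ and, for each $k\le|B|$, the $k$-th best item of $A$ is at least as good as the $k$-th best item of $B$. A valuation $v$ is \emph{order-consistent} with the ranking if $A\sd B$ implies $v(A)\ge v(B)$.
\end{definition}

If each $v_i$ is order-consistent with some ranking, then the renamed valuations are order-consistent with the renamed rankings, which are independent and uniformly random. We write $\sd_i$ for the relation given by the renamed ranking of agent $i$.

\begin{definition}[SD-EF and SD-EFX]
An allocation is \emph{SD-EF} if $A_i\sd_i A_j$ for all $i\ne j$. It is \emph{SD-EFX} if $A_i\sd_i A_j\setminus\{g\}$ for all $i\ne j$ and all $g\in A_j$.
\end{definition}

Both notions depend only on the rankings, and SD-EF implies EF for order-consistent valuations. One example of such a valuation is a \emph{unit-demand} valuation, in which items have non-negative values, a non-empty bundle is worth as much as its best item, and the empty bundle is worth $0$.

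Logarithms are natural, and $\Exp(\lambda)$ is the exponential distribution of rate $\lambda$. We use two elementary facts. First, the minimum of $p$ independent $\Exp(1)$ variables is $\Exp(p)$; given its value and position, the amounts by which the others exceed it are again independent $\Exp(1)$ variables (\emph{memorylessness}). Second, if $Y\sim\Exp(\lambda)$ and $r<\lambda$, then $\E[e^{rY}]=\lambda/(\lambda-r)$.

\section{Arbitrary Valuations}\label{sec:arbitrary}

\begin{theorem}[{\cite[Theorem~3]{BHPV}}]\label{thm:two}
Let $n=2$ and let $m$ be even. For arbitrary $v_1,v_2$, an EF allocation exists after random renaming with probability at least $1-\frac{1}{m/2+1}$. For some additive valuations, none exists with probability $1/m$.
\end{theorem}

\begin{proof}
From each pair $\{S,\overline S\}$ with $|S|=m/2$, put the set with the larger value under $v_i$ into a family $\cF_i$, breaking ties arbitrarily. The renamed families $\pi_1(\cF_1)$ and $\pi_2(\cF_2)$ have the same size. If they differ, some $S$ lies in the first and not in the second, and $(S,\overline S)$ is EF. So we fix $\cG=\pi_1(\cF_1)$ and bound the probability that $\pi_2(\cF_2)=\cG$.

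Turn a member of $\cF_2$ into its complement by exchanging one item at a time. Some exchange leads out of $\cF_2$. Let $T$ be the set of $m/2-1$ items kept in that exchange. Then
\[
L=\{g\notin T: T\cup\{g\}\in\cF_2\}
\]
is a non-empty proper subset of the $m/2+1$ items outside $T$.

Condition on $T'=\pi_2(T)$. If $\pi_2(\cF_2)=\cG$, then $\pi_2(L)$ equals the fixed set $\{g\notin T':T'\cup\{g\}\in\cG\}$. But $\pi_2(L)$ is a uniformly random subset of $\overline{T'}$ of size $|L|$. Hence the probability is at most $\binom{m/2+1}{|L|}^{-1}\le\frac1{m/2+1}$.

For the last claim, let each agent be additive, with value $1$ for one item and $0$ for the rest. No EF allocation exists exactly when the two valued items receive the same name, which has probability $1/m$.
\end{proof}

\begin{remark}
At the price of a standard fact from group theory, the bound improves to the optimal $1-1/m$. The family $\pi_2(\cF_2)$ is uniform on the orbit of $\cF_2$ under the symmetric group $S_m$. If the orbit had fewer than $m$ elements, the action of $S_m$ on it would have a non-trivial kernel. A non-trivial normal subgroup of $S_m$ is the whole group if $m=2$, contains the Klein four-group of double transpositions if $m=4$, and contains all even permutations if $m\ge5$. In each case it contains a permutation that maps some set of size $m/2$ to its complement. Such a permutation cannot fix $\cF_2$, a contradiction.
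\end{remark}

\section{Order-Consistent Valuations}\label{sec:order}

In \emph{Round-Robin}, the agents move in the order $1,\dots,n,1,\dots,n,\dots$, and each takes her best available item, until no items remain. Agent $i$ thus makes her $k$-th pick in \emph{round} $k$, at \emph{turn} $t=(k-1)n+i$.

\begin{theorem}[{cf.\ \cite[Theorem~4]{BHPV}}]\label{thm:rr}
Let $n\ge2$ agents have independent, uniformly random rankings of $m$ items.
\begin{enumerate}
\item[(a)] If $n$ divides $m$, then
\[
\Pr[\text{Round-Robin is not SD-EF}]\le\frac{170\,n^2}{m^{1-1/n}}\le170\left(\frac{n^2}{m}+\frac{n\log m}{m^{1-1/n}}\right).
\]
\item[(b)] For every $m$,
\[
\Pr[\text{Round-Robin is not SD-EFX}]\le\frac{168\,n^2}{m}.
\]
\item[(c)] If $m\ge2n$, then with probability at least $\frac18\min(n^2/m,1)$ no SD-EFX allocation exists. The same holds for EF allocations if the valuations are unit-demand, each with a unique most valuable item.
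\end{enumerate}
\end{theorem}

The EF statement in (c) has to refer to particular valuations, since constant valuations never cause envy. Unit-demand valuations are also the ones used in~\cite{BHPV}.

Call the turn of agent $i$ in round $k$ \emph{bad} if, for some $j<i$, agent $i$ prefers each of the first $k$ picks of $j$ to her own $k$-th pick. Parts (a) and (b) rest on two lemmas.

\begin{lemma}\label{lem:det}
If no turn $t<m$ is bad, then Round-Robin is SD-EFX. If $n$ divides $m$ and no turn is bad, then it is SD-EF.
\end{lemma}

\begin{lemma}\label{lem:turn}
Let turn $t$ lie in round $k$, and let $r=m-t+1$ be the number of items available at that turn. Then
\[
\Pr[\text{turn $t$ is bad}]\le\frac{nk}{k+r}\prod_{\ell=1}^{k-1}\frac{\ell+r/n}{\ell+r}.
\]
\end{lemma}

We deduce (a) and (b) in Section~\ref{sec:sum}, prove the lemmas in Section~\ref{sec:lemmas}, and prove (c) in Section~\ref{sec:lower}.

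\subsection{Round-Robin is fair: The proof of parts (a) and (b)}\label{sec:sum}

The second inequality in (a) is $1\le m^{-1/n}+(\log m)/n$, an instance of $1\le e^{-x}+x$, multiplied by $170\,n^2/m^{1-1/n}$. For the probability bounds we may assume $m\ge n^2$, since otherwise they exceed $1$.

\paragraph{All turns but the last.}
Let $t<m$, so that $r\ge2$, and put $s=\min(k,r)$. The $\ell$-th factor of the product in Lemma~\ref{lem:turn} is at most $(\ell+r/2)/(\ell+r)$, which decreases in $r$. It is therefore at most $3/4$ for $\ell<s$, and at most $(\ell+1)/(\ell+2)$ for $s\le\ell<k$. The latter bounds multiply to $(s+1)/(k+1)$, so
\[
\Pr[\text{turn $t$ is bad}]\le\frac{n(s+1)}{k+r}\left(\frac34\right)^{s-1}.
\]
Since $m<kn+r$, we have $k+r>m/n\ge n$, and hence also $(k+1)(k+r)\ge kn+r>m$. Now fix $s$. At most one turn has $r=s$, and for it $1/(k+r)<n/m$. At most $n$ turns have $k=s$, and for each of them $1/(k+r)<(s+1)/m$. Therefore
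\begin{equation}\label{eq:sum}
\sum_{t<m}\Pr[\text{turn $t$ is bad}]\le\frac{n^2}{m}\sum_{s\ge1}(s+1)(s+2)\left(\frac34\right)^{s-1}=\frac{168\,n^2}{m}.
\end{equation}
By Lemma~\ref{lem:det}, this proves (b).

\paragraph{The last turn.}
Let $m=qn$. Lemma~\ref{lem:turn} with $k=q$ and $r=1$ gives
\[
\Pr[\text{turn $m$ is bad}]\le\frac{n}{q+1}\prod_{\ell=1}^{q-1}\left(1+\frac1{\ell n}\right)\le\frac nq\,e^{(1+\log q)/n}\le\frac{2n^2}{m^{1-1/n}}.
\]
Adding this to \eqref{eq:sum} and applying Lemma~\ref{lem:det} proves (a). \qed

\subsection{Bad turns: The proofs of Lemmas~\ref{lem:det} and~\ref{lem:turn}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Fix $i\ne j$. The $k$-th pick of agent $i$ is the $k$-th best item of $A_i$, and every item she prefers to it was taken earlier. By then $j$ has made $k$ picks if $j<i$, and $k-1$ picks if $j>i$. So, unless this turn is bad, $A_j$ contains fewer than $k$ items that $i$ prefers to her $k$-th pick. It follows that $A_i\sd_iB$ for any $B\subseteq A_j$, provided that $i$ has at least $|B|$ turns and none of her first $|B|$ turns is bad.

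For SD-EF, take $B=A_j$; when $n$ divides $m$, all agents have equally many turns. For SD-EFX, take $B=A_j\setminus\{g\}$. Agent $j$ picks in round $|B|+1$, so the first $|B|$ rounds are complete and do not contain turn $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:turn}]
Let $i$ be the agent who moves at turn $t$, and fix the rankings of all other agents. Generate the ranking of $i$ by giving the items independent $\Exp(1)$ \emph{costs}, where cheaper is better. During the algorithm, define the \emph{excess} of an available item as its cost minus the cost of the latest pick of $i$. Before her first pick, the excess is the cost itself.

We claim that at every turn, given the history (the items picked so far and their costs), the excesses of the available items are independent $\Exp(1)$ variables. This is true at the start. When another agent moves, her choice is determined by the history, so she removes an item of excess $\Exp(1)$ and reveals nothing about the other costs. When $i$ moves with $p$ items available, she removes the item of least excess. That excess is $\Exp(p)$, and the claim persists by memorylessness.

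Fix $j<i$. For $\ell\le k$, let $Y_\ell$ and $Z_\ell$ be the excesses of the $\ell$-th picks of $i$ and $j$, respectively, just before they are taken. The conditional law of each, given the preceding history, does not depend on that history. So these $2k$ variables are independent, with
\[
Y_\ell\sim\Exp\bigl(r+(k-\ell)n\bigr),\qquad Z_\ell\sim\Exp(1).
\]
The $k$-th pick of $i$ costs $Y_1+\dots+Y_k$, and the $\ell$-th pick of $j$ costs at least $Z_\ell$. Thus $j$ makes the turn bad only if $Y_1+\dots+Y_k>Z$, where $Z=\max_{\ell\le k}Z_\ell$.

We have $\Pr[Y_k>y]\le e^{-ry}$ for every real $y$, including negative $y$. Conditioning on all the variables except $Y_k$ gives
\[
\Pr[Y_1+\dots+Y_k>Z]\le\E\bigl[e^{-rZ}\bigr]\prod_{\ell=1}^{k-1}\E\bigl[e^{rY_\ell}\bigr]=\E\bigl[e^{-rZ}\bigr]\prod_{\ell=1}^{k-1}\frac{\ell+r/n}{\ell},
\]
where the last product is reindexed by $\ell\mapsto k-\ell$. Finally, $\E[e^{-rZ}]$ is the probability that $r$ further independent $\Exp(1)$ variables all exceed $Z_1,\dots,Z_k$. By symmetry, it equals
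\[
\binom{k+r}{k}^{-1}=\frac{k}{k+r}\prod_{\ell=1}^{k-1}\frac{\ell}{\ell+r}.
\]
Substituting this and summing over the fewer than $n$ choices of $j$ proves the lemma.
\end{proof}

\subsection{Lower bounds: The proof of part (c)}\label{sec:lower}

This is the birthday argument of~\cite{BHPV}, included for completeness. The agents' top items are independent and uniform, so two of them coincide with probability
\[
1-\prod_{\ell=1}^{n-1}\left(1-\frac\ell m\right)\ge1-e^{-n^2/(4m)}\ge\frac18\min\left(\frac{n^2}{m},1\right).
\]
When this happens, every allocation gives the top item of some agent $i$ to another agent $j$. Under the stated unit-demand valuations, $i$ envies $j$. If the allocation were SD-EFX, the bundle sizes would differ by at most one, so $m\ge2n$ would force $|A_j|\ge2$. We could then remove an item from $A_j$ while keeping the top item of $i$, and $A_i$ would not dominate what is left. \qed

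\begin{remark}\label{rem:tight}
For fixed $n$, the first bound in (a) is tight up to a constant factor. The matching lower bound is noted in \cite[Section~4.4]{BHPV}, and here is a derivation. Let $m=qn$ and fix the ranking of agent $n$. Round-Robin is not SD-EF if her worst item survives until the last turn. With $p\ge2$ items available, she moves exactly when $p\equiv1\pmod n$, and she does not take that item. Any other agent takes a uniformly random available item, by symmetry. So the item survives with probability
\[
\prod_{\substack{2\le p\le m\\ p\not\equiv1\ (\mathrm{mod}\ n)}}\left(1-\frac1p\right)=\frac1m\prod_{\ell=1}^{q-1}\left(1+\frac1{\ell n}\right)\ge\frac1m\prod_{\ell=1}^{q-1}\left(1+\frac1{\ell}\right)^{1/n}=\frac{q^{1/n}}{m}\ge\frac1{2m^{1-1/n}}.
\]
\end{remark}

\section{Conclusion}

Each of the two main theorems of~\cite{BHPV} follows from one choice of how to expose the randomness. For two arbitrary valuations, we reveal the new names of $m/2-1$ items. For Round-Robin, we reveal one agent's exponential costs as the items are picked. The second proof also explains the gap between the SD-EF and SD-EFX guarantees: the first $m-1$ turns together contribute $O(n^2/m)$, and the rest comes from the final turn, at which the agent has no choice.

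\end{document}
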